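\documentclass[onecolumn,journal,twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bU}{\mathbb{U}}

\begin{document}

\title{Harmonic Coding Revisited: A Short Proof of Optimality Among Linear Codes in Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the distributed computation of $g(X_1)+\dots+g(X_K)$, for a polynomial $g$ of degree $d\geq 1$, when no single worker may learn anything about the inputs. Yu and Avestimehr showed that their Harmonic Coding performs this task with $K(d-1)+2$ workers over any sufficiently large finite field, and that no linear scheme uses fewer when the characteristic exceeds $d$. We give a short, self-contained proof of both statements. The validity of the code follows from one partial fraction expansion. For the converse, we observe that a linear scheme writes $x_1^d+\dots+x_K^d$ as a combination of $d$th powers of linear forms, and that privacy forces each nonzero form to involve a random key. The bound then follows by counting monomials. This replaces the original reduction to multilinear functions and the inductive lower bound for Lagrange Coded Computing on which it rests.
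\end{abstract}

\section{Introduction}

Many tasks in learning and data analysis add up the values of one function over the parts of a dataset, the standard example being the gradient of an empirical loss. When such a \emph{gradient-type computation} is outsourced, the data can be hidden from the workers by mixing it with random keys. Extra workers are then needed to remove the effect of the keys, and a basic question is how many.

Yu and Avestimehr \cite{harmonic} posed this question for a master who wants
\begin{align}\label{eq:def}
    f(X_1,\dots,X_K)\triangleq g(X_1)+\dots+g(X_K),
\end{align}
where $g$ is a polynomial of degree $d\geq1$. Each worker evaluates $g$ at one coded variable, which must be independent of the dataset. They introduced Harmonic Coding, which uses $K(d-1)+2$ workers over any sufficiently large finite field, and proved that it is optimal among linear schemes if the characteristic is greater than $d$.

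Their converse is a chain of reductions. It first replaces $g$ by a multilinear function, whose nonvanishing is taken from the work on Lagrange Coded Computing (LCC) \cite{lcc}, and transfers the scheme to that function. It then removes one worker and one argument, to obtain a scheme that evaluates a multilinear function of degree $d-1$ at $K$ separate inputs. Finally, it invokes the lower bound of \cite{lcc} for this second problem, which is proved there by an induction on several parameters.

We present a direct proof of the same theorem. The main idea is that a valid data-private linear scheme yields a set of weighted points, at most one per worker, whose moments up to degree $d$ are completely known. These moments force the monomials
\begin{align}\label{eq:list}
    1,\qquad x_k^i\quad(1\leq k\leq K,\ 1\leq i\leq d-1),\qquad x_1^d
\end{align}
to be linearly independent as functions on the points. There are $K(d-1)+2$ of them, which is the required bound. The argument uses no induction, no auxiliary computing problem, and no result from \cite{harmonic} or \cite{lcc}.

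We also shorten the proof of achievability. The code and the idea of a telescoping decoder are those of \cite{harmonic}. We reparametrize the code so that all groups of workers share the same evaluation points. The cancellation is then visible from the form of a partial fraction expansion, and no interpolation coefficients have to be matched between groups.

\noindent\textbf{Related Work.}
Harmonic Coding improved on schemes based on Shamir's secret sharing \cite{shamir} and on LCC \cite{lcc}, which need $K(d+1)$ and $Kd+1$ workers, respectively. See \cite{monograph} for an account of coded computing. The original proof is the only earlier proof of its optimality that we know of.

Our counting step is an elementary instance of a known method for bounding Waring rank by apolarity \cite{rs,ccg,dt}. The closest argument is the proof of \cite[Theorem 3.1]{dt} by Derksen and Teitler, which is carried out over $\mathbb{C}$ (see Remark \ref{rem:dt}). Testing a weighted point set against a multiple of a polynomial that vanishes on it is also a classical way to bound the size of cubature formulas \cite{stroud}. Our contribution is to notice that data privacy supplies exactly the hypothesis this method needs. Partial fractions have been used elsewhere in coded computing, notably in cross subspace alignment codes \cite{csa}.

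\section{Problem Formulation}

We follow the model of \cite{harmonic}. Let $\bV$ and $\bU$ be finite-dimensional vector spaces over a finite field $\bF$, and let $g:\bV\to\bU$ be a polynomial map of total degree $d\geq1$.\footnote{The degree refers to the representation of $g$ in which every variable has degree less than $|\bF|$.} We write $[m]\triangleq\{1,\dots,m\}$. A master wishes to compute (\ref{eq:def}) for a dataset $X_1,\dots,X_K\in\bV$, where $K\geq1$, with the help of $N$ workers.

In a \emph{linear scheme}, worker $n$ stores a coded variable
\begin{align}\label{eq:enc}
    \tilde{X}_n=\sum_{k=1}^K a_{n,k}X_k+\sum_{r=1}^R b_{n,r}Z_r
\end{align}
and returns $g(\tilde{X}_n)$. The keys $Z_1,\dots,Z_R$ are uniform on $\bV$ and independent of each other and of the data, and their number is arbitrary. The master outputs $\sum_n\lambda_n g(\tilde{X}_n)$. All coefficients lie in $\bF$ and may depend on $g$.

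The scheme is \emph{valid} if
\begin{align}\label{eq:valid}
    \sum_{n=1}^N\lambda_n g(\tilde{X}_n)=\sum_{k=1}^K g(X_k)
\end{align}
for all values of the data and the keys.\footnote{The decoder in \cite{harmonic} may also be random, independently of the encoder. Since it must always succeed, we can fix any realization of positive probability.} It is \emph{data-private} if $I(X_1,\dots,X_K;\tilde{X}_n)=0$ for every $n$ and every distribution of the data. The quantity of interest is the least $N$ for which both properties can hold.

\section{Main Results}

We give a new proof of the following theorem, which is \cite[Theorem 1]{harmonic} with an explicit bound in place of the assumption that $\bF$ is sufficiently large.

\begin{theorem}[Yu and Avestimehr]\label{thm:main}
Let $f$ be the gradient-type function (\ref{eq:def}), with $g$ of degree $d\geq1$.
\begin{enumerate}
\item[(a)] If $|\bF|>K+d$, then Harmonic Coding is a valid, data-private linear scheme for $f$ with $K(d-1)+2$ workers.
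\item[(b)] If the characteristic of $\bF$ is greater than $d$, then every valid, data-private linear scheme for $f$ has at least $K(d-1)+2$ workers.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is proved in Section \ref{sec:ach}. The bound on $|\bF|$ serves only to ensure that the parameters of the code exist, and the proof covers every choice of parameters allowed in \cite{harmonic}. It also shows that the code is universal: one key and one set of encoding and decoding coefficients work for all $g$ of degree at most $d$.
\end{remark}

\begin{remark}
Part (b) is proved in Section \ref{sec:converse}. The original proof passes through a bound for multilinear $g$ that allows any characteristic and nonlinear decoding \cite[Lemma 2]{harmonic}. That bound is not part of the theorem, and we neither use it nor reprove it.
\end{remark}

\section{Achievability Scheme}\label{sec:ach}

We describe Harmonic Coding in terms of running averages of the key and the inputs, beginning with the smallest nontrivial case.

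\subsection{Example for $K=2$, $d=2$}

Suppose that the characteristic is at least $5$. Take a uniform key $Z\in\bV$, and form the averages
\begin{align*}
    P_0=Z,\qquad P_1=\frac{Z+X_1}{2},\qquad P_2=\frac{Z+X_1+X_2}{3}.
\end{align*}
The four workers store $P_0$, $2X_1-Z$, $3X_2-X_1-Z$, and $P_2$, each of which is masked by $Z$.

The function $u(t)=X_1+(Z-X_1)/t$ takes the values $P_0$, $P_1$, and $2X_1-Z$ at $t=1$, $2$, and $-1$. Moreover, $t^2g(u(t))$ is a polynomial of degree at most $2$ in which $t^2$ has coefficient $g(X_1)$. Dividing by $t+1$ gives
\begin{align*}
    \frac{t^2g(u(t))}{t+1}=g(X_1)\,t+B+\frac{g(2X_1-Z)}{t+1}
\end{align*}
for some $B\in\bU$. Subtracting the value at $t=1$ from the value at $t=2$ removes $B$ and yields the first identity below. The second comes in the same way from $X_2+(Z+X_1-2X_2)/t$ at $t=2$ and $t=3$.
\begin{align*}
    g(X_1)&=\tfrac43\,g(P_1)-\tfrac12\,g(P_0)+\tfrac16\,g(2X_1-Z),\\
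    g(X_2)&=\tfrac94\,g(P_2)-\tfrac43\,g(P_1)+\tfrac1{12}\,g(3X_2-X_1-Z).
\end{align*}
In the sum, $g(P_1)$ cancels and only the results of the four workers remain. Over $\bF_5$, this is the example given in \cite{harmonic}.

\subsection{General Scheme}

Choose $c\in\bF\setminus\{0,1,\dots,K\}$, so that $t_j\triangleq j-c$ is nonzero for $0\leq j\leq K$. Then choose distinct $\mu_1,\dots,\mu_{d-1}\in\bF\setminus\{0,t_0,\dots,t_K\}$. Both choices are possible when $|\bF|>K+d$. With a uniform key $Z\in\bV$, define
\begin{align}
    S_j&\triangleq Z+X_1+\dots+X_j,\qquad P_j\triangleq S_j/t_j &&(0\leq j\leq K),\\
    u_j(t)&\triangleq X_j+\frac{S_j-t_jX_j}{t} &&(1\leq j\leq K).
\end{align}
Since $S_j-t_jX_j=S_{j-1}-t_{j-1}X_j$, we have
\begin{align}\label{eq:ends}
    u_j(t_{j-1})=P_{j-1},\qquad u_j(t_j)=P_j.
\end{align}

The $K(d-1)+2$ workers store $P_0$, $P_K$, and the variables $u_j(\mu_i)$ for $j\in[K]$ and $i\in[d-1]$. In each of these, $Z$ has a nonzero coefficient. Each is therefore uniform for every value of the dataset, and the scheme is data-private. Validity rests on the following lemma, which is proved in Appendix \ref{app:ach} by the same division as in the example.

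\begin{lemma}\label{lem:ach}
Let $g$ have degree at most $d$. Put $C(t)\triangleq\prod_{i=1}^{d-1}(t-\mu_i)$, with derivative $C'$, and $H_j\triangleq t_j^d\,g(P_j)/C(t_j)$. Then for every $j\in[K]$,
\begin{align}\label{eq:step}
    g(X_j)=H_j-H_{j-1}+\sum_{i=1}^{d-1}\frac{\mu_i^d\,g(u_j(\mu_i))}{C'(\mu_i)(t_{j-1}-\mu_i)(t_j-\mu_i)}.
\end{align}
\end{lemma}

Sum (\ref{eq:step}) over $j\in[K]$. The left side becomes $f(X_1,\dots,X_K)$, and the differences $H_j-H_{j-1}$ add up to $H_K-H_0$. Every remaining term is a fixed multiple of the result of a worker. This proves Theorem \ref{thm:main}(a).

\begin{remark}
The scheme above is exactly Harmonic Coding. To recover the notation of \cite{harmonic}, replace $Z$ by the equally uniform key $-cZ$, and put $\beta_i=-c/\mu_i$. Then $P_j=(cZ-X_1-\dots-X_j)/(c-j)$ and $u_j(\mu_i)=X_j+\beta_i\frac{c-j+1}{c}(P_{j-1}-X_j)$. Our conditions on the $\mu_i$ become the conditions imposed there on the $\beta_i$.
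\end{remark}

\section{Converse}\label{sec:converse}

We now prove Theorem \ref{thm:main}(b). The key is the following lemma on weighted point sets.

\begin{lemma}\label{lem:count}
Let $\bE$ be any field, let $K,d\geq1$, and take $y_1,\dots,y_N\in\bE^K$ and $w_1,\dots,w_N\in\bE$. Suppose that every monomial $m$ in $x_1,\dots,x_K$ of degree at most $d$ satisfies
\begin{align}\label{eq:moments}
    \sum_{n=1}^N w_n\,m(y_n)=
    \begin{cases}
    1&\text{if } m\in\{x_1^d,\dots,x_K^d\},\\
    0&\text{otherwise.}
    \end{cases}
\end{align}
Then $N\geq K(d-1)+2$.
\end{lemma}

The proof, in Appendix \ref{app:count}, shows that no nonzero combination of the monomials (\ref{eq:list}) vanishes at all the points. It remains to obtain (\ref{eq:moments}) from an arbitrary valid, data-private linear scheme. Let $a_n\in\bF^K$ and $b_n\in\bF^R$ be the coefficient vectors of worker $n$ in (\ref{eq:enc}). The characteristic exceeds $d$, so $|\bF|>d$, and a nonzero polynomial of degree at most $d$ cannot vanish at all points over $\bF$.

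First, we use validity. Take a coordinate $g_*$ of $g$ that has degree $d$, and a vector $v\in\bV$ at which its homogeneous part of degree $d$ is nonzero. Then $\varphi(s)\triangleq g_*(sv)$ has degree exactly $d$. Setting $X_k=x_kv$ and $Z_r=z_rv$ in (\ref{eq:valid}) gives
\begin{align*}
    \sum_{n}\lambda_n\,\varphi(a_n\cdot x+b_n\cdot z)=\sum_{k}\varphi(x_k)
\end{align*}
for all $x\in\bF^K$ and $z\in\bF^R$, and hence as an identity of polynomials. Keeping the terms of degree $d$ and dividing by the leading coefficient of $\varphi$, we obtain
\begin{align}\label{eq:power}
    \sum_{n}\lambda_n\,(a_n\cdot x+b_n\cdot z)^d=x_1^d+\dots+x_K^d.
\end{align}

Next, we use privacy. If $b_n=0$, then $\tilde{X}_n$ is a function of the data alone, so privacy forces $a_n=0$.\footnote{The same conclusion holds if the coefficients are themselves random, independently of the data and the keys. Changing the dataset from $0$ to $(X_1,\dots,X_K)$ lowers $\Pr[\tilde{X}_n=0]$ by $\Pr[b_n=0,\ \sum_k a_{n,k}X_k\neq0]$, which must therefore be zero. The proof then applies to any realization of the coefficients that has positive probability.} Such workers contribute nothing to (\ref{eq:power}), and we discard them. For all the others, $b_n\cdot z$ is a nonzero element of the field of rational functions $\bE\triangleq\bF(z_1,\dots,z_R)$. We may thus set $y_n\triangleq a_n/(b_n\cdot z)\in\bE^K$ and $w_n\triangleq\lambda_n(b_n\cdot z)^d\in\bE$, which turns (\ref{eq:power}) into
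\begin{align}\label{eq:affine}
    \sum_{n}w_n\,(1+y_n\cdot x)^d=x_1^d+\dots+x_K^d.
\end{align}

Finally, we compare coefficients in $\bE[x_1,\dots,x_K]$. On the left of (\ref{eq:affine}), the coefficient of a monomial $m$ of degree at most $d$ is $\sum_n w_n m(y_n)$ times a multinomial coefficient. That multinomial coefficient divides $d!$, so it is nonzero in $\bE$, and it equals $1$ when $m=x_k^d$. Hence (\ref{eq:moments}) holds, and Lemma \ref{lem:count} gives $N\geq K(d-1)+2$. This completes the proof of Theorem \ref{thm:main}.

\begin{remark}\label{rem:dt}
Let $\mathrm{Diff}(F)$ be the span of the partial derivatives of all orders of a complex form $F$. The proof of \cite[Theorem 3.1]{dt} shows that if a directional derivative $\partial$ annihilates none of the linear forms in a power sum decomposition of $F$, then the decomposition has at least $\dim\mathrm{Diff}(F)-\dim\mathrm{Diff}(\partial F)$ terms. In the complex analogue of (\ref{eq:power}), privacy lets us take for $\partial$ a generic direction in the key variables. Then $\partial F=0$ for $F=x_1^d+\dots+x_K^d$, and $\dim\mathrm{Diff}(F)=K(d-1)+2$. This explains the number in the theorem. Lemma \ref{lem:count} is that special case, in a form that holds over every field.
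\end{remark}

\section{Conclusion}

We have derived the theorem of \cite{harmonic} from a partial fraction expansion and a count of monomials. Both arguments adapt to changes in the model, as the following two examples show. In both, we assume that $|\bF|>K+d$ and that the characteristic is greater than $d$.

\subsection{A Master Who Knows the Keys}

Suppose that the master may add an arbitrary function of the keys to the linear combination of the results. As noted in \cite{harmonic}, the master can then compute $g(P_0)$ locally, so $K(d-1)+1$ workers suffice.

Our argument shows that this is optimal. Subtracting from the validity identity its value at the all-zero dataset eliminates the added function. The steps of Section \ref{sec:converse} then give (\ref{eq:affine}) up to a term free of $x$, so (\ref{eq:moments}) holds for all $m\neq1$. Now repeat the proof in Appendix \ref{app:count} with $x_1^d$ removed from the list (\ref{eq:list}). The polynomial $q$ constructed there is divisible by $x_k$, so the case $m=1$ is not needed. We obtain $N\geq K(d-1)+1$.

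\subsection{Weighted Sums}

For fixed nonzero $\rho_1,\dots,\rho_K\in\bF$, the least number of workers in a valid, data-private linear scheme for $\sum_k\rho_kg(X_k)$ is again $K(d-1)+2$. For achievability, take $S_j=Z+\sum_{k\leq j}\rho_kX_k$ and $t_j=\sum_{k\leq j}\rho_k-c$, with $c$ chosen so that every $t_j$ is nonzero. Equation (\ref{eq:ends}) still holds. Since $t_j-t_{j-1}=\rho_j$, Appendix \ref{app:ach} gives (\ref{eq:step}) with both $g(X_j)$ and the sum over $i$ multiplied by $\rho_j$. For the converse, the value of (\ref{eq:moments}) at $x_k^d$ becomes $\rho_k$, and the proof in Appendix \ref{app:count} ends with $\gamma\rho_k\neq0$ in place of $\gamma\neq0$.

\appendices

\section{Proof of Lemma \ref{lem:ach}}\label{app:ach}

For any $Y\in\bV$, the expression $g(X_j+sY)$ is a polynomial in $s$ of degree at most $d$ with constant term $g(X_j)$. Taking $Y=S_j-t_jX_j$ and $s=1/t$, we see that $t^dg(u_j(t))$ is a polynomial in $t$ of degree at most $d$, in which $t^d$ has coefficient $g(X_j)$. The polynomial $C$ is monic of degree $d-1$ with simple roots (for $d=1$, we have $C=1$ and the sums over $i$ are empty). Partial fractions therefore give
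\begin{align*}
    \frac{t^d\,g(u_j(t))}{C(t)}=g(X_j)\,t+B+\sum_{i=1}^{d-1}\frac{\mu_i^d\,g(u_j(\mu_i))}{C'(\mu_i)(t-\mu_i)}
\end{align*}
for some $B\in\bU$ that does not depend on $t$. By (\ref{eq:ends}), the left side equals $H_j$ at $t=t_j$ and $H_{j-1}$ at $t=t_{j-1}$. Subtracting these two evaluations and using $t_j-t_{j-1}=1$ gives (\ref{eq:step}). \qed

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

Suppose that $N<K(d-1)+2$. The list (\ref{eq:list}) then has more than $N$ monomials, so some nonzero $\bE$-linear combination $p$ of them vanishes at $y_1,\dots,y_N$. Let $\gamma x_k^i$, with $\gamma\neq0$, be a term of $p$ of highest degree, taking $k=1$ if $i=0$. The polynomial
\begin{align*}
    q\triangleq x_k^{d-i}\,p
\end{align*}
has degree $d$ and contains $x_k^d$ with coefficient $\gamma$. It contains no $x_l^d$ with $l\neq k$. Indeed, if $i<d$ then $q$ is divisible by $x_k$, and if $i=d$ then $q=p$ and the list has only one monomial of degree $d$. Applying (\ref{eq:moments}) to each term of $q$ gives
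\begin{align*}
    \sum_{n=1}^N w_n\,q(y_n)=\gamma\neq0.
\end{align*}
This is a contradiction, because $q$ vanishes at every $y_n$. \qed

\end{document}
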